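# Polynomial approximation schemes for locating tree-shaped facilities in networks of bounded treewidth: All monotone symmetric norms at once

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a network of bounded treewidth we select $p$ disjoint subtrees, made of whole edges, subject to a bound on their total length. The goal is to minimize or to maximize a monotone symmetric norm of the weighted distances from the nodes to these subtrees. We give deterministic polynomial time approximation schemes for both models. The number $p$ is part of the input, the length bound is met exactly, and one list of solutions serves all norms. Unless P = NP, the minimization model has no fully polynomial scheme, even for one subtree of a tree.

The main tool approximates $K$ nonnegative additive criteria of a path in an acyclic network, each to within $\varepsilon$ times a given upper bound. Its running time is $\varepsilon^{-O(K)}$ times a polynomial whose degree is independent of $K$. It also yields a polynomial time approximation scheme for the minimum norm path problem in arbitrary digraphs, where the best ratio known to us was $O(\log\log n)$.

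*Keywords:* Facility location; Tree-shaped facility; Ordered median; Symmetric norms; Multicriteria paths

## 1. Introduction

Let $G=(V,E)$ be a connected undirected network with $V=\{v_1,\dots,v_n\}$. The edges have nonnegative rational lengths, and $d$ denotes shortest path distance. Node $v_j$ has a nonnegative rational weight $w_j$, and not all weights are zero. A *$p$-forest* is an acyclic subgraph $Y$ with $p\ge1$ components, which may be single nodes. Write $L(Y)$ for its total edge length, and set

$$z(Y)=\big(w_1d(v_1,Y),\dots,w_nd(v_n,Y)\big).$$

A norm $f$ on $\mathbb R^n$ is *monotone symmetric* if permuting coordinates or changing their signs leaves it unchanged. Such a norm is nondecreasing on nonnegative vectors. We assume that $f$ is given by an evaluation oracle, and study two models:

$$\text{Min } f(z(Y))\quad\text{s.t. } L(Y)\le A,\quad Y \text{ is a } p\text{-forest},\tag{1.1}$$

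$$\text{Max } f(z(Y))\quad\text{s.t. } L(Y)\ge A,\quad Y \text{ is a } p\text{-forest}.\tag{1.2}$$

The first concerns desirable facilities and the second obnoxious ones. With $A=0$, (1.1) locates $p$ points. The admissible objectives include the median, center, $k$-centrum and convex ordered median objectives, and any weighted maximum of them. The last option expresses equity requirements, such as a separate ceiling, for every $k$, on the total cost of the $k$ worst served nodes.

Hakimi et al. [11] classified the complexity of such models for the sum and maximum objectives. For a tree, $p=1$ and the sum objective, Tamir [15] gave fully polynomial schemes for (1.1) and (1.2), based on the left–right dynamic program of [12]. He also extended the minimization scheme to sums of nondecreasing functions of the distances. Puerto and Tamir [14] studied tree-shaped facilities under the ordered median objective, which is not such a sum.

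Minimizing one convex ordered median function reduces approximately to minimizing sums, by guessing thresholds [1, 6]. For a general norm, about $\log n$ different sums must be controlled together [6, 7]. Classical rounding handles $K$ sums with a factor of $(n/\varepsilon)^{O(K)}$ in the running time [13, 16]. Rounding along a balanced recursion lowers this factor to $(\varepsilon^{-1}\log n)^{O(K)}$. Neither is polynomial when $K$ is logarithmic. The obstacle already appears when one minimizes a norm of the edge values of a path. For that problem Chen et al. [7] obtained the ratio $O(\log\log n)$ in polynomial time, and a constant ratio in $n^{O(\log\log n)}$ time.

We remove the obstacle by reducing the factor to $\varepsilon^{-O(K)}$ for paths in acyclic networks (Theorem 2.4). This gives a polynomial time approximation scheme for minimum norm paths in all digraphs (Theorem 3.2). It also leads to such schemes for (1.1) and (1.2) on networks of bounded treewidth (Theorem 3.4). In contrast with the sum objective, (1.1) has no fully polynomial scheme on trees unless P = NP (Theorem 3.5).

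Our method rounds partial sums at random. Random rounding has been used for constrained paths before [8], and reducing the step size of coordinates in danger is familiar from discrepancy theory [3]. The new ingredient is a game in which either of two opponents may refine the rounding. The game allows a dynamic program to control every rounding error without storing any of them. Our concern is the dependence on $K$; for near-linear time approximation with two criteria see [2].

### 1.1. Notation and preliminaries

Throughout, $0<\varepsilon\le1/2$, all data are rational, and logarithms are binary. The symbol poly denotes a polynomial of absolute degree in the input size. We normalize norms by $f(1,0,\dots,0)=1$, so that $\|z\|_\infty\le f(z)\le\|z\|_1$.

For $z\ge0$ let $S_k(z)$ be the sum of its $k$ largest entries, and let $N_t(z)=|\{j:z_j\ge t\}|$. Then

$$S_k(z)=\int_0^\infty\min\{k,N_t(z)\}\,dt.\tag{1.3}$$

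We use Fan's dominance theorem [9]: if $z,z'\ge0$ and $S_k(z')\le S_k(z)$ for all $k$, then $f(z')\le f(z)$ for every monotone symmetric norm $f$.

To see how paths arise, let $G$ be a tree rooted at $v_1$ and numbered in depth-first order. Form a digraph on $\{2,\dots,n+1\}$ with two arcs leaving each $j\le n$. One goes to $j+1$ and selects the edge above $v_j$. The other skips $v_j$ and all its descendants, and thereby fixes their distances from the facility. The paths from $2$ to $n+1$ are the subtrees containing $v_1$. This is the structure behind [12, 15].

## 2. The multicriteria model

Consider an acyclic digraph with a source and a sink. Each arc $e$ has a *cost* vector $c(e)\in\mathbb Q_+^K$ and a *length* $\ell(e)$ of arbitrary sign. A *solution* is a source–sink path, and its cost and length are obtained by summation.

A list of solutions is an *$\varepsilon$-cover* if, for every solution $y$ with $\|c(y)\|_\infty\le1$, it contains a solution $y'$ with

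$$\ell(y')\le\ell(y),\qquad \|c(y')-c(y)\|_\infty\le\varepsilon.\tag{2.1}$$

Other upper bounds on the criteria are handled by scaling.

### 2.1. An $\varepsilon$-cover for paths

Delete the arcs with a cost entry above 1, and then the nodes lying on no solution. Subdivide arcs so that each arc $e$ contributes to just one criterion $i(e)$, by an amount $\gamma_e\in[0,1]$. Let $H$ be the resulting number of nodes. Choose a power of two $\theta\in(\varepsilon/20,\varepsilon/10]$, and set

$$\theta_k=2^{-k}\theta,\qquad h_k=\theta_k^2\quad(k=0,1,\dots),\qquad B=16K.$$

**The rounding game**

Fix a target $t\in[0,1]^K$. There are two players, the Builder and the Referee. A *position* is a tuple $\sigma=(v,x,\alpha,\beta)$, where

- $v$ is a node;
- $\alpha$ and $\beta$ are nonnegative integer $K$-vectors, each with sum at most $B$;
- each $x_i$, $i=1,\dots,K$, is a multiple of $h_{\max\{\alpha_i,\beta_i\}}$ in $[0,2]$.

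The game also carries a real number $r$, the remaining length. It starts at $\sigma_0=(\text{source},0,0,0)$. A round has three moves.

1. The Builder chooses an arc $e$ leaving $v$. Let $i=i(e)$. He may increase $\alpha_i$, keeping the sum of $\alpha$ at most $B$.
2. The Referee may increase $\beta_i$, keeping the sum of $\beta$ at most $B$.
3. Let $h=h_{\max\{\alpha_i,\beta_i\}}$. Chance rounds $x_i+\gamma_e$ down or up to a multiple of $h$, preserving its expectation, and the result replaces $x_i$. The head of $e$ replaces $v$, and $r$ decreases by $\ell(e)$.

If $x_i$ exceeds 2, the Builder loses at once. Otherwise the game ends at the sink, where he wins if and only if $r\ge0$ and $\|x-t\|_\infty\le5\theta$.

Let $\xi$ be the rounding error in one round. The grids are nested, so the old $x_i$ is a multiple of $h$. If $\delta\le\gamma_e$ is the remainder of $\gamma_e$ modulo $h$, then

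$$\mathbb E\xi=0,\qquad|\xi|<h,\qquad\mathbb E\xi^2=\delta(h-\delta)\le h\gamma_e.\tag{2.2}$$

Along a play we record a *stage* $k_i$ and a *drift* $\rho_i$ for each criterion. They start at zero and are not part of the position. After a round involving $i$, add $\xi$ to $\rho_i$. If now $|\rho_i|\ge\theta_{k_i}$, increase $k_i$ by one and reset $\rho_i$ to zero. Define

$$\Psi=4K+\sum_{i=1}^K\Big(k_i+\frac{\rho_i^2}{h_{k_i}}-x_i\Big).$$

Initially $\Psi=B/4$. Since $x_i\le4$ even after a losing round, we always have $\Psi\ge\sum_ik_i\ge0$.

Call a round *careful* if $h\le h_{k_i}$, where $k_i$ is the stage before the round. Either player can make the rounds careful by always raising the relevant entry of his vector to $k_i$. His vector then never exceeds $(k_1,\dots,k_K)$, so this policy is legal as long as $\Psi\le B$.

**Proposition 2.1.** *In a careful round, the expected value of $\Psi$ after the chance move is at most its value before that move. If all rounds so far have been careful, and $P$ is the path traversed, then $\|x-c(P)\|_\infty\le4\theta$.*

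**Proof.** By (2.2), adding $\xi$ to $\rho_i$ increases $\rho_i^2/h_{k_i}$ by at most $h\gamma_e/h_{k_i}\le\gamma_e$ in expectation. The expected increase of $x_i$ is exactly $\gamma_e$. A change of stage removes a term $\rho_i^2/h_{k_i}\ge1$ and adds 1, so it does not increase $\Psi$. This proves the first statement.

The difference $x_i-c_i(P)$ is the sum of the rounding errors in criterion $i$. The errors made during stage $k$ have a sum of absolute value at most $\theta_k+h_k\le2\theta_k$. Summing over all stages gives at most $4\theta$. □

We next approximate the value of the game. At the end of a play let $W(\sigma,r)$ be 1 for a win and 0 for a loss. At every other position define

$$W(\sigma,r)=\Big\lfloor\ \max_{\text{Builder}}\ \min_{\text{Referee}}\ \mathbb E\,W(\sigma',r-\ell(e))\Big\rfloor_H.\tag{2.3}$$

Here $\sigma'$ is the outcome of the round, and $\lfloor\cdot\rfloor_H$ rounds down to a multiple of $1/(8H)$.

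By backward induction, $W(\sigma,\cdot)$ is a nondecreasing, right-continuous step function that vanishes for sufficiently small $r$. It has at most $8H$ jumps, each at the length of some path to the sink. We store it by its jumps. Thus (2.3) can be evaluated for all $r$ in polynomial time per position, and lengths are never rounded.

**The Covering Algorithm**

Perform the following steps for every $t\in[0,1]^K$ whose entries are multiples of $\theta$.

*Step 0:* Compute all functions $W(\sigma,\cdot)$. Let $r_t$ be the least $r$ with $W(\sigma_0,r)\ge1/2$. If there is none, discard $t$. Otherwise start a play from $\sigma_0$ with $r=r_t$.

*Step 1:* Make a move of the Builder that attains the maximum in (2.3). Let the Referee set $\beta_i=k_i$.

*Step 2:* Among the possible outcomes of the chance move, select one that maximizes the new value of $W(\sigma,r)-\Psi/B$.

*Step 3:* If the sink has been reached, output the traversed path $P_t$. Otherwise return to Step 1.

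**Proposition 2.2.** *If a solution $P$ satisfies $\|c(P)\|_\infty\le1$ and $\|c(P)-t\|_\infty\le\theta$, then $r_t$ exists and $r_t\le\ell(P)$.*

**Proof.** Start with $r=\ell(P)$. Let the Builder follow $P$ and make every round careful until $\Psi$ first exceeds $B$. Against any Referee, $\Psi$ stopped at that time is a nonnegative supermartingale with initial value $B/4$. It therefore exceeds $B$ with probability at most $1/4$.

If $\Psi$ never exceeds $B$, Proposition 2.1 gives $x_i\le1+4\theta\le2$ throughout, and $\|x-t\|_\infty\le5\theta$ at the sink. Hence the Builder wins with probability at least $3/4$.

Without $\lfloor\cdot\rfloor_H$, recursion (2.3) computes the value of this finite game of perfect information, even when strategies may depend on the history. That value is thus at least $3/4$. There are fewer than $H$ rounds, so $W(\sigma_0,\ell(P))\ge3/4-1/8>1/2$. □

**Proposition 2.3.** *If $r_t$ exists, all moves of the algorithm are legal, and it outputs a solution with $\ell(P_t)\le r_t$ and $\|c(P_t)-t\|_\infty\le9\theta$.*

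**Proof.** We show that the inequality

$$W(\sigma,r)-\Psi/B\ge1/4\tag{2.4}$$

is maintained. It holds at the start. Whenever it holds we have $\Psi\le B$, so the Referee's move is legal and the round is careful. By the choice of the Builder's move, the expected new value of $W$ is at least its present value. By Proposition 2.1, the expected new value of $\Psi$ is at most its present value. Some outcome therefore satisfies (2.4), and Step 2 selects such an outcome.

Since $\Psi\ge0$, (2.4) keeps $W$ positive, and the play ends in a win. Thus $\ell(P_t)\le r_t$ and $\|x-t\|_\infty\le5\theta$. All rounds were careful, so $\|x-c(P_t)\|_\infty\le4\theta$. □

**Theorem 2.4.** *For an acyclic digraph with $K$ nonnegative criteria, an $\varepsilon$-cover can be computed deterministically in $\varepsilon^{-O(K)}\,\mathrm{poly}$ time.*

**Proof.** Given a solution $P$ with $\|c(P)\|_\infty\le1$, round $c(P)$ down to a target $t$. Propositions 2.2 and 2.3 give $\ell(P_t)\le\ell(P)$ and $\|c(P_t)-c(P)\|_\infty\le10\theta\le\varepsilon$.

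There are $(1+1/\theta)^K$ targets and at most $4^{B+K}$ pairs $(\alpha,\beta)$. For each pair, the number of vectors $x$ is at most

$$\prod_{i=1}^K3\theta^{-2}4^{\alpha_i+\beta_i}\le(3\theta^{-2})^K4^{2B}.$$

Since $B=16K$, the total number of positions over all targets is $H\varepsilon^{-O(K)}$. All numbers used have size polynomial in the input size and $\log(1/\varepsilon)$. □

### 2.2. An $\varepsilon$-cover for recursions on trees

Several facilities, or a network with cycles, lead to a dynamic program that branches. A *tree program* consists of a rooted tree $\tau$ of height at most $D$, where $D\ge1$, in which each node has at most two children and at most $q$ *states*. Each node $u$ has a list of *rules*. A rule names a state of $u$ and a state of each child. It carries a cost in $\mathbb Q_+^K$, a length, and an integer *tally*, written in unary.

A *solution at $(u,s)$* chooses one rule at every node of the subtree of $u$, so that the rules agree on the states and $u$ receives state $s$. Its cost, length and tally are sums over these rules. A solution of the program is a solution at the root, in any state. For an $\varepsilon$-cover we require (2.1), and also that $y'$ and $y$ have the same tally.

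**Theorem 2.5.** *An $\varepsilon$-cover of a tree program can be computed deterministically in time*

$$\varepsilon^{-O(K)}\,(2qD)^{O(\log(K/\varepsilon))}\,\mathrm{poly}.$$

**Proof.** We construct a $5\varepsilon$-cover, which suffices after rescaling $\varepsilon$. Round all cost entries down to multiples of $\varepsilon/|\tau|$. This changes each criterion of any solution by at most $\varepsilon$, so it remains to find a $3\varepsilon$-cover for the rounded costs. Call $\|c(y)\|_1$ the *mass* of $y$, and set $\mu=\varepsilon/K$.

*Parts of small mass.* A *class* consists of all solutions at one pair $(u,s)$ with a given mass $m\le\mu$ and a given tally. There are polynomially many classes. For each class and each nonnegative integer $K$-vector $g$ with sum at most $K/\varepsilon$, consider the probability distributions on the class that satisfy

$$g_i\,\varepsilon m/K\le\mathbb E\,c_i\le(g_i+1)\,\varepsilon m/K,\qquad i=1,\dots,K.$$

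If there are any, compute one of minimum expected length, and call it a *mixture*.

This is a linear program with $2K+1$ constraints besides nonnegativity. Separation for its dual is linear optimization over the class, which the ordinary bottom-up recursion solves with a table indexed by node, state, mass and tally. The ellipsoid method [10] therefore finds a mixture of polynomial support, or detects infeasibility, in polynomial time. The number of vectors $g$ is $\binom{\lfloor K/\varepsilon\rfloor+K}{K}=\varepsilon^{-O(K)}$. For each member of a class, some mixture has no larger expected length and has expected cost within $\varepsilon m/K$ in every criterion.

*Reduction to paths.* Let $\Delta=\lceil\log(K/\mu)\rceil+1$. Build a digraph whose nodes consist of an accumulated tally and a stack of at most $\Delta$ pairs $(u,s)$. The source is joined to the stacks containing only the root, with tally zero. Every other arc removes the top pair $(u,s)$ and does one of two things:

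- It applies a rule giving state $s$ to $u$, and pushes the children, with their states, in either order.
- It applies a mixture of a class at $(u,s)$, and pushes nothing.

The arc receives the cost and length of the rule, or the expected cost and length of the mixture, and it updates the tally. The nodes with an empty stack are sinks.

The digraph is acyclic, since every arc after the first reduces the number of unprocessed nodes of $\tau$. In a reachable stack, each lower entry is a sibling of the top entry or of one of its ancestors. Hence there are at most $|\tau|(1+qD)^\Delta$ reachable stacks.

Let $y$ be a solution with $\|c(y)\|_\infty\le1$. Traverse it as follows. If the part of $y$ below the top pair has mass at most $\mu$, use a mixture that approximates this part. Otherwise use the rule of $y$, and put a child of smallest mass on top. By induction, the $k$th entry from the bottom has mass at most $K2^{1-k}$. A rule is used only at mass above $\mu$, so the stack never has more than $\Delta$ entries.

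The resulting path has the tally of $y$ and no larger length. The replaced parts have total mass at most $K$, so its cost is within $\varepsilon$ of $c(y)$. In particular, each criterion is at most 2. Apply Theorem 2.4 to every sink, with costs halved and accuracy $\varepsilon/2$. One of the paths returned has the tally of $y$, length at most $\ell(y)$, and cost within $2\varepsilon$ of $c(y)$.

*Removing the mixtures.* For each returned path, treat the probabilities in the supports of its mixtures as variables. Minimize the total expected length, keeping the total expected cost fixed. There is one equation per mixture and there are $K$ more. In a basic optimal solution, at most $K$ mixtures therefore retain more than one member.

From each mixture take a shortest retained member. This gives a solution of the tree program with the same tally and no larger length. Each criterion changes by at most $K\mu=\varepsilon$. □

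## 3. The minimization and maximization models

### 3.1. From norms to logarithmically many criteria

Suppose that each arc of an acyclic digraph, or each rule of a tree program, *emits* a multiset of numbers from $[0,2U]$, where $U>0$. Suppose also that every solution $y$ emits at most $n$ numbers. Let $\zeta(y)\in\mathbb R^n_+$ list them, padded with zeros. The following reduction uses the enumeration of count profiles from [6, 7].

**Proposition 3.1.** *For some $K=O(\varepsilon^{-1}\log(n/\varepsilon))$, at most $2^{K+\lceil\log n\rceil}$ computations of $(\varepsilon/2)$-covers with $K$ criteria yield a list with the following property. For every solution $y$ it contains a solution $y'$, of no larger length and of the same tally if tallies are present, such that every monotone symmetric norm satisfies*

$$|f(\zeta(y'))-f(\zeta(y))|\le3\varepsilon\big(f(\zeta(y))+U\big).$$

**Proof.** Let $t_1,\dots,t_K$ be the numbers $t_i=(\varepsilon U/n)(1+\varepsilon)^{i-1}$ that do not exceed $2U$. Enumerate the nonincreasing sequences $M_1,\dots,M_K$ with entries in $\{1,2,4,\dots,2^{\lceil\log n\rceil}\}$. For each sequence compute an $(\varepsilon/2)$-cover for the additive criteria $c_i(y)=N_{t_i}(\zeta(y))/M_i$. The list is the union of these covers.

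Fix $y$, and write $\zeta=\zeta(y)$. Take $M_i$ to be the least power of two that is at least $\max\{1,N_{t_i}(\zeta)\}$. The corresponding cover supplies a solution $y'$ whose vector $\zeta'$ satisfies $|N_{t_i}(\zeta')-N_{t_i}(\zeta)|\le\varepsilon M_i/2$. It follows that

$$|N_{t_i}(\zeta')-N_{t_i}(\zeta)|\le\varepsilon N_{t_i}(\zeta),\qquad i=1,\dots,K.\tag{3.1}$$

When $N_{t_i}(\zeta)=0$, this holds because the counts are integers.

Let a bar denote rounding every entry down to the set $\{0,t_1,\dots,t_K\}$. By (1.3), (3.1) and Fan's theorem,

$$(1-\varepsilon)f(\bar\zeta)\le f(\bar\zeta')\le(1+\varepsilon)f(\bar\zeta).$$

Moreover, $\bar\zeta_j\le\zeta_j\le(1+\varepsilon)\bar\zeta_j+\varepsilon U/n$ for all $j$. Hence $f(\bar\zeta)\le f(\zeta)\le(1+\varepsilon)f(\bar\zeta)+\varepsilon U$, and likewise for $\zeta'$. Combining these inequalities gives the result. □

**Theorem 3.2.** *Let a digraph have nonnegative arc values, nonnegative arc lengths, and two specified nodes. Among the paths between these nodes of length at most $A$, consider minimizing a monotone symmetric norm of the values of the arcs used, padded with zeros. This problem has a deterministic polynomial time approximation scheme.*

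**Proof.** First check whether a feasible path uses only arcs of value zero. If not, try each positive arc value as the largest value $U$ on an optimal path, and delete the arcs of larger value.

Let $m$ be the original number of arcs. The walks with at most $m$ arcs are the paths of a layered acyclic digraph, in which each arc emits its value. Apply Proposition 3.1, with $n=m$, and Theorem 2.4. For fixed $\varepsilon$ this takes polynomial time.

For the correct guess, $U$ is at most the optimum. The list then contains a walk of length at most $A$ whose norm is at most $1+6\varepsilon$ times the optimum. Removing cycles increases neither the length nor the norm. □

### 3.2. $(1\pm\varepsilon)$ approximation schemes

Let $G$ have treewidth at most a constant $\omega$. In polynomial time one can find a rooted binary tree decomposition $\tau$ of width $O(\omega)$ and height $D=O(\log n)$ [4, 5]. Denote its bags by $X_u$. Assign to each node and each edge of $G$ one bag containing it, called its *home*.

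Storing exact distances would require polynomially many states, which is too many for Theorem 2.5. We therefore store estimates. Fix $U>0$, and set

$$\delta=\frac{\varepsilon}{8(2D+1)},\qquad R(x)=\min_{j:\,w_j>0}\Big\{d(x,v_j)+\frac{2U}{w_j}\Big\},\quad x\in V.$$

Let $\lceil r\rceil_x$ be the least number $(\delta R(x)/n)(1+\delta)^k$, $k=0,1,\dots$, that is at least $r$. Replace it by $\infty$ if it exceeds $2R(x)$, or if $r=\infty$. For fixed $\varepsilon$, this rounding has $O(\log^2n)$ possible results at each $x$.

Given a forest $Y$ and $x\in X_u$, define two estimates.

- $I_u(x)$ is obtained by applying $\lceil\cdot\rceil_x$ to the least of the following numbers: $d(x,x')$ for $x'\in X_u\cap Y$, and $d(x,x')+I_{u'}(x')$ for children $u'$ of $u$ and $x'\in X_{u'}$. An empty minimum is $\infty$.
- $J_u(x)$ equals $I_u(x)$ at the root. Elsewhere it is obtained by applying $\lceil\cdot\rceil_x$ to the least of $I_u(x)$ and the numbers $d(x,x')+J_{u'}(x')$, where $u'$ is the parent of $u$ and $x'\in X_{u'}$.

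Put $\zeta_j(Y)=w_jJ_u(v_j)$, where $u$ is the home of $v_j$. If $w_j=0$, put $\zeta_j(Y)=0$.

**Proposition 3.3.** *Every nonempty forest $Y$ satisfies $z(Y)\le\zeta(Y)$. If $\|z(Y)\|_\infty\le2U$, then also $\zeta_j(Y)\le(1+\varepsilon)z_j(Y)+\varepsilon U/n$ for all $j$.*

**Proof.** By induction and the triangle inequality, every estimate at $x$ is at least $d(x,Y)$. This proves the first statement.

Assume that $\|z(Y)\|_\infty\le2U$. Then $d(x,Y)\le R(x)$ for every $x$. Fix $j$ with $w_j>0$. Let $y$ be a node of $Y$ nearest to $v_j$, and let $\pi$ be a shortest path from $y$ to $v_j$. Let $u_0,\dots,u_k$, $k\le2D$, be the path in $\tau$ from the home of $y$ to the home of $v_j$.

Let $x_i$ be the last node of $\pi$ in $X_{u_i}$. By the separation property of bags, the part of $\pi$ from $x_i$ to $v_j$ meets $X_{u_{i+1}}$. Hence all the $x_i$ exist, they appear in order on $\pi$, and $x_k=v_j$.

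Follow the recursion for $I$ on the ascending part of $u_0,\dots,u_k$ and the recursion for $J$ on the descending part. At the highest bag use $J\le I$. The estimate reached at $x_i$ is at most $r_i$, where

$$r_0=\lceil d(y,x_0)\rceil_{x_0},\qquad r_i=\lceil r_{i-1}+d(x_{i-1},x_i)\rceil_{x_i}.$$

For the moment, ignore the replacement of large values by $\infty$. Then $\lceil r\rceil_x\le(1+\delta)r+\delta R(x)/n$. For $i'\le i$ we have $d(x_{i'},x_i)\le d(y,x_i)=d(x_i,Y)\le R(x_i)$, and so

$$R(x_{i'})\le R(x_i)+d(x_{i'},x_i)\le2R(x_i).$$

There are at most $2D+1$ roundings, and $(1+\delta)^{2D+1}\le1+\varepsilon/4$. Therefore

$$r_i\le\Big(1+\frac\varepsilon4\Big)\Big(d(x_i,Y)+\frac{\varepsilon R(x_i)}{4n}\Big)\le2R(x_i).$$

Thus no $r_i$ is in fact replaced by $\infty$. Taking $i=k$ and using $R(v_j)\le2U/w_j$ completes the proof. □

**Theorem 3.4.** *Fix $\omega$ and $\varepsilon$. Given a network of treewidth at most $\omega$ and an integer $p$, one can compute deterministically, in $O\big(n^{O(\varepsilon^{-1}\log(1/\varepsilon))}\,\mathrm{poly}\big)$ time, a list of $p$-forests with the following property. For every $p$-forest $Y$, the list contains a forest $Y'$ with $L(Y')\le L(Y)$ such that*

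$$(1-\varepsilon)f(z(Y))\le f(z(Y'))\le(1+\varepsilon)f(z(Y))$$

*for all monotone symmetric norms $f$ simultaneously. The same holds with $L(Y')\ge L(Y)$. In particular, (1.1) and (1.2) have polynomial time approximation schemes on networks of bounded treewidth.*

**Proof.** For a given $U$ we construct a tree program on $\tau$. A state at $u$ records

- the set $X_u\cap Y$;
- the partition of this set into classes connected by selected edges whose homes lie in the subtree of $u$;
- the values $I_u(x)$ and $J_u(x)$ for $x\in X_u$.

Thus $q=(\log n)^{O(\omega)}$, up to a constant factor.

A rule at $u$ selects some edges with home $u$ and both ends in $Y$. As in the usual dynamic program for forests, it requires agreement with the children on shared nodes, and it merges their partitions with the new edges without creating a cycle. It also enforces the equations for $I$ at $u$ and for $J$ at the children of $u$. At the root it enforces $J=I$.

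The length of the rule is the total length of its edges. Its tally is the number of selected nodes with home $u$, minus the number of its edges. It emits $\zeta_j$ for every $v_j$ with home $u$. We delete the rules that emit a number above $2U$.

The solutions of this program are exactly the forests with $\|\zeta(Y)\|_\infty\le2U$, and the tally of a solution is its number of components. By Proposition 3.3, each of them satisfies $\|z(Y)\|_\infty\le2U$, and hence

$$f(z(Y))\le f(\zeta(Y))\le(1+\varepsilon)f(z(Y))+\varepsilon U.\tag{3.2}$$

By the same proposition, every nonempty forest with $\|z(Y)\|_\infty\le U$ is a solution.

Let $U$ range over the positive numbers $w_jd(v_j,v_i)$, together with one positive number $U_0$ that is less than half of each of them. Apply Proposition 3.1 and Theorem 2.5 for each $U$, and keep all resulting solutions of tally $p$.

Consider a $p$-forest $Y$. If $z(Y)=0$, use $U_0$: every solution of that program has distance vector zero. Otherwise use $U=\|z(Y)\|_\infty\le f(z(Y))$. Proposition 3.1 and (3.2) give a listed forest $Y'$ with $L(Y')\le L(Y)$ and

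$$|f(z(Y'))-f(z(Y))|=O(\varepsilon)f(z(Y))$$

for all $f$, with an absolute constant. Rescaling $\varepsilon$ gives the stated accuracy. To obtain $L(Y')\ge L(Y)$, negate the lengths of the rules.

Finally, $K=O(\varepsilon^{-1}\log(n/\varepsilon))$, so $\varepsilon^{-O(K)}$ and the number of covers are within the stated bound. For fixed $\varepsilon$ and $\omega$, the other factor in Theorem 2.5 is $\exp(O((\log\log n)^2))=O(n)$. To solve (1.1) or (1.2), evaluate $f$ on the feasible members of the appropriate list and return the best. □

### 3.3. Fully polynomial schemes

**Theorem 3.5.** *Unless P = NP, problem (1.1) has no fully polynomial approximation scheme, even if $G$ is a tree, $p=1$, and $f$ is an explicitly given weighted maximum of $k$-centrum objectives.*

**Proof.** We reduce from the NP-complete problem of partitioning $\{1,\dots,3m\}$ into triples taken from a given family. We may assume that the family covers this set.

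Create a root of weight $3m+1$. For each triple $C$, join the root to a node of weight zero by an edge of length $a_C=\sum_{i\in C}i^2$. Attach three leaves to that node by edges of length zero, with weights $i/a_C$, $i\in C$. Set

$$b=(3m,3m-1,\dots,1,0,\dots,0),\qquad A=\sum_Ca_C-\sum_jb_j^2,\qquad f(z)=\max_k\frac{S_k(|z|)}{S_k(b)}.$$

If a partition exists, omitting its branches gives a feasible subtree of value 1.

Conversely, let $Y$ be feasible with value below $1+1/(9m^2)$. The weight of the root forces $Y$ to contain it. The nonzero entries of $z=z(Y)$ are then the elements of the omitted triples, with multiplicity. Feasibility gives $\sum z_j^2\ge\sum b_j^2$. Since the entries are integers and $S_k(b)\le9m^2$, we have $S_k(z)\le S_k(b)$ for all $k$.

Sort $z$ in nonincreasing order. Summation by parts gives $\sum z_j^2\le\sum z_jb_j$, and therefore

$$\sum_j(z_j-b_j)^2\le\sum_jb_j^2-\sum_jz_j^2\le0.$$

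Thus $z=b$, and the omitted triples form a partition. A fully polynomial scheme with $\varepsilon=1/(10m^2)$ would decide whether one exists. □

## 4. Final comments

The dependence on $K$ in Theorem 2.4 is optimal up to the constant in the exponent. Connect $K$ bundles of parallel arcs in series, and let the $i$th bundle offer the amounts $0,3\varepsilon,6\varepsilon,\dots$, up to 1, in criterion $i$. An $\varepsilon$-cover must contain all $(1+\lfloor1/(3\varepsilon)\rfloor)^K$ paths.

Some restriction on the network is needed for (1.1). With $p=1$, deciding whether the optimum is zero is the Steiner tree problem. Hence no approximation ratio can be guaranteed in polynomial time on general networks unless P = NP.

We have not treated facilities containing partial edges. Nor do we know whether the factor $(2qD)^{O(\log(K/\varepsilon))}$ can be removed from Theorem 2.5. Its removal would extend the schemes for all monotone symmetric norms to tree programs with polynomially many states.
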